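# A sharp distribution-free separation threshold for estimating the number of neurons in a spike train

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Loh (2011) estimate the number of neurons $\nu$ in a spike train from projected spikes and a sample of pure noise. This article determines how far apart the projected spike shapes must be if $\nu$ is to be estimable for every i.i.d. noise with mean 0 and variance $\sigma^2$. For projection onto a fixed unit vector $\alpha$, the threshold is $\Delta_*=4\sigma\|\alpha\|_\infty/\sqrt3$. Suppose that the shapes are at least $\Delta$ apart and that each neuron produces a proportion at least $w$ of the spikes. If $\Delta>\Delta_*$ and the density of overlapping spikes is at most a sufficiently small multiple of $w$, then a modified Li–Loh estimator finds $\nu$ from a sample of size polynomial in $1/w$, uniformly over the noise. If $\Delta<\Delta_*$, there is a smooth symmetric noise density under which $\nu$ is not identifiable for small $w$, however small that positive multiple is. Without overlapping spikes, and for $w$ exponentially small in the number of neurons, the same threshold separates polynomial from exponential dependence on that number. The constant comes from a sharp inequality for the first triple zero of a characteristic function.

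## 1. Introduction

An extracellular electrode usually picks up several neurons, and their number $\nu$ must be estimated before the recorded spikes can be attributed to them [cf. Lewicki (1998)]. Two features distinguish this from ordinary order selection for mixtures. Neurons that fire almost together produce *overlapping spikes*, and the noise need not follow any standard law.

Li and Loh (2011) dealt with both by counting the large eigenvalues of a trigonometric moment matrix, using the silent region of the recording to correct for the noise. They proved strong consistency when the matrix is large enough and the characteristic function of the noise does not vanish at the frequencies used. Their guarantee is not uniform over the noise distribution. This article determines how far their method, or any other, can be made distribution-free.

We use their model. Fix a unit vector $\alpha\in\mathbb R^d$ and write $a=\max_j|\alpha_j|$. The projected spikes and the projected silent windows are

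$$
X_i=\theta_i+\sum_{j=1}^d\alpha_j\eta_{i,j}\quad(i\le n),\qquad Y_l=\sum_{j=1}^d\alpha_j\eta^*_{l,j}\quad(l\le m). \tag{1}
$$

All variables on the right are independent. The noise variables have a common law $K$ in the class $\mathcal K_\sigma$ of all laws with mean 0 and variance $\sigma^2$. The $\theta_i$ have law

$$
F=\sum_{j=1}^\nu\pi_j\delta_{\mu_j}+g(x)\,dx,
$$

where $g\ge0$ describes the overlapping spikes. Let $\mathcal F(\Delta,w,\kappa)$ consist of all such $F$ with $\nu\geq 1$ and

$$
|\mu_i-\mu_j|\ge\Delta\quad(i\ne j),\qquad \min_j\pi_j\ge w,\qquad \sup g\le\kappa w .
$$

For a class $\mathcal F$, define

$$
R_{n,m}(\mathcal F)=\inf_{\hat\nu}\ \sup_{F\in\mathcal F,\,K\in\mathcal K_\sigma}P(\hat\nu\ne\nu),\qquad N(\mathcal F)=\inf\{n:R_{n,n}(\mathcal F)\le 1/4\}.
$$

The critical separation turns out to be

$$
\Delta_*=\frac{4\sigma a}{\sqrt3}\approx 2.309\,\sigma a .
$$

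If $1/\Delta+\kappa<1/\Delta_*$, then $N(\mathcal F(\Delta,w,\kappa))$ is at most polynomial in $1/w$. If $\Delta<\Delta_*$ and $\kappa>0$, it is infinite for all small $w$. Table 1 gives the orders of growth that we can determine. The exponent does not diverge as $\Delta\downarrow\Delta_*$. For $d=1$, the required sample size passes directly from order $w^{-4}$ to infinity.

**Table 1.** *Order of $N(\mathcal F(\Delta,w,\kappa))$ as $w\to0$, when $\alpha$ has $q$ nonzero coordinates of equal modulus and $\kappa>0$ is sufficiently small, depending on $\Delta,\sigma,\alpha$*

| Range of $\Delta/(\sigma a)$ | Required sample size |
|---|---|
| $(4,\infty)$ | $w^{-2}$ |
| $(\sqrt8,\sqrt{12})$ | $w^{-2q}$, up to a factor $\log^2(1/w)$ if $q=1$ |
| $(4/\sqrt3,\sqrt6)$ | $w^{-4q}$ |
| $(0,4/\sqrt3)$ | $\infty$ |

In the statistics literature, order estimation by moment matrices goes back to Lindsay (1989) and Dacunha-Castelle and Gassiat (1997). Gassiat and Naulet (2026) obtained minimax results for closely spaced Gaussian components by thresholding the eigenvalues of a Toeplitz operator, and we also work with such an operator. Deconvolution with an auxiliary noise sample was studied by Neumann (1997) and Johannes (2009), under conditions on the decay of the noise characteristic function.

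In the learning literature, the Fourier methods of Qiao et al. (2022) and Kalavasis et al. (2026) treat non-Gaussian components, given lower bounds on their characteristic functions. When the components may have different laws and only their variances are bounded, the optimal separation for clustering is of order $\sigma/\sqrt w$ [cf. Diakonikolas et al. (2023)]. The closest result to ours is that of Moitra (2015). He showed that the stability of recovering point masses from a *given* frequency band $[-T,T]$ changes abruptly at separation $2\pi/T$.

Here no band is given, and the problem is to find which frequencies a variance bound protects. Two classical facts suggest different answers. A characteristic function has no zero in $|t|<\pi/(2\sigma)$ [cf. Luo and Zhang (2004)], which points to separation $4\sigma a$. It can vanish on all of $|t|\ge\pi/\sigma$ [cf. Bohman (1960)], which points to $2\sigma a$. The true threshold lies between them. Simple and double zeros have only a polynomial cost, whereas the extremal triple zero can be widened to an interval of zeros at an arbitrarily small cost in variance. We are not aware of an earlier sharp threshold for this problem.

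The article is organized as follows. Section 2 gives the inequalities for characteristic functions. Section 3 constructs an estimator above the threshold, and Section 4 gives the example below it. Section 5 treats spike trains without overlapping spikes and completes Table 1. Section 6 lists what remains open. All proofs are in the Appendix.

We write $\varphi_Z(t)=Ee^{\mathbf itZ}$ for a random variable, $\varphi_\rho(t)=\int e^{\mathbf itx}\rho(dx)$ for a measure or density, and $\operatorname{Leb}$ for Lebesgue measure. The positive constants $c,C$ may change from line to line. They never depend on $n,m,w$ or the number of neurons, and in upper bounds they do not depend on $F$ or $K$.

## 2. Some inequalities for characteristic functions

This section locates the first possible zeros of orders one, two and three. The first inequality below is essentially classical and is included for comparison.

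**Theorem 1.** *Let $E\eta^2=\sigma^2$ and $u(t)=E\cos(t\eta)$. Then for all $t\in\mathbb R$,*

$$
\pi u(t)\ge\frac{\pi^2}{4}-\sigma^2t^2, \tag{2}
$$

$$
\frac{\pi^2}{2}u(t)-2tu'(t)\ge\frac{\pi^2}{2}-\sigma^2t^2, \tag{3}
$$

$$
\frac{5\pi}{2}u(t)-\pi tu'(t)+\frac{2}{\pi}t^2u''(t)\ge\frac{3\pi^2}{4}-\sigma^2t^2 . \tag{4}
$$

*For $j=1,2,3$, both sides of the $j$th inequality vanish at $t=\sqrt j\,\pi/(2\sigma)$ when $\eta$ is $\sigma/\sqrt j$ times a sum of $j$ independent symmetric signs.*

In particular, $\varphi_\eta$ has no triple zero in $|t|<\sqrt3\pi/(2\sigma)$. The following quantitative form applies to the projected noise $Y=Y_1$.

**Corollary 1.** *Let $0<T<2\pi/\Delta_*$ and $r(T)=\sum_{j=1}^d\lfloor(2\sigma\alpha_jT/\pi)^2\rfloor$. There is $c>0$, depending only on $\sigma,\alpha,T$, such that*

$$
\operatorname{Leb}\{t\in[-T,T]:|\varphi_Y(t)|<c\,s^{r(T)}\}\le s\qquad\forall\,K\in\mathcal K_\sigma,\ 0<s\le1 .
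$$

Zeros of higher order produce no further thresholds, as the next lemma shows. Put

$$
E_\beta=\{t:\operatorname{dist}(t,\pi+2\pi\mathbb Z)\le\beta\}.
$$

**Lemma 1.** *For every $v>3/4$ there are $\beta\in(0,\pi/4)$ and a smooth symmetric probability density $p$ with the following properties. It has variance $v$ and a finite fourth moment, $p(x)\ge c(1+|x|)^{-6}$, and $\varphi_p$ has compact support and vanishes on $E_\beta$.*

Thus the support of every characteristic function with variance $\sigma^2$ contains the interval $|t|\le\sqrt3\pi/(2\sigma)$, and no larger interval has this property.

## 3. A distribution-free estimator for $\nu$

Suppose that $\kappa\ge0$ and

$$
1/\Delta+\kappa<1/\Delta_* . \tag{5}
$$

Fix $T$ with $2\pi(1/\Delta+\kappa)<T<2\pi/\Delta_*$, close enough to the left endpoint that $r(T)$ equals

$$
r=\sum_{j=1}^d\big\lfloor16\sigma^2\alpha_j^2(1/\Delta+\kappa)^2\big\rfloor . \tag{6}
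$$

Each summand is 0, 1 or 2.

Let $\hat\varphi_X,\hat\varphi_Y$ be the empirical characteristic functions of the two samples. Let $\hat\psi(t)$ be the point of the closed unit disc nearest to $\hat\varphi_X(t)/\hat\varphi_Y(t)$, with $\hat\psi(t)=0$ if the denominator vanishes. Define a compact self-adjoint operator on $L^2[0,T]$ by

$$
(\hat Mf)(s)=\int_0^T\hat\psi(s-t)f(t)\,dt .
$$

The estimator $\hat\nu$ is the number of eigenvalues of $\hat M$, counted with multiplicity, that exceed

$$
\gamma=\tfrac12w\,(T-2\pi/\Delta+2\pi\kappa).
$$

This is the Li–Loh estimator with clipped entries, a continuum of lags and an explicit threshold. It uses the parameters of the class but no further information about $K$.

**Theorem 2.** *Suppose that (5) holds and $n_0=\min(m,n)\ge2$. For all $F\in\mathcal F(\Delta,w,\kappa)$ and $K\in\mathcal K_\sigma$,*

$$
P(\hat\nu\ne\nu)\le\frac Cw\times
\begin{cases}
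n_0^{-1/2},& r=0,\\
n_0^{-1/2}\log n_0,& r=1,\\
n_0^{-1/(2r)},& r\ge2 .
\end{cases}
$$

*Also, $\hat\nu\to\nu$ almost surely as $n_0\to\infty$.*

No assumption is made on the zeros of $\varphi_Y$, on the range of the $\mu_j$ or on the total proportion of overlapping spikes.

## 4. An example below the threshold

An interval of zeros is known to obstruct density deconvolution [cf. Devroye (1989)]. To hide a neuron, one must also keep all atoms separated and all their weights large compared with the overlaps. We achieve this with the Chebyshev window of Dolph (1946), whose smallest coefficient is exponentially larger than its spectral leakage.

**Theorem 3.** *Let $\Delta<\Delta_*$. There are a law $K\in\mathcal K_\sigma$ with a smooth, positive, symmetric density and constants $c,k_0>0$ such that the following holds. For every integer $k\ge k_0$ and every $0<w\le5^{-k}$, there are $F_0,F_1\in\mathcal F(\Delta,w,e^{-ck})$ for which:*

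1. *one has $k+1$ neurons and the other has $k+2$;*
2. *the total proportion of overlapping spikes in each is at most $e^{-ck}w$;*
3. *the data (1) have the same distribution under $(F_0,K)$ and $(F_1,K)$.*

*Consequently, for every $\kappa>0$ and all sufficiently small $w$,*

$$
R_{n,m}(\mathcal F(\Delta,w,\kappa))\ge1/2\qquad\forall\,n,m. \tag{7}
$$

**Remark 1.** Li and Loh assume that $\varphi_Y$ does not vanish on their grid of frequencies. The bound (7) survives this restriction. Replace $K$ by $(1-\varepsilon)K+\varepsilon N(0,\sigma^2)$. At any given frequency, the characteristic function of this mixture vanishes for at most one $\varepsilon$. Hence, for all but countably many $\varepsilon$, $\varphi_Y$ has no zero in a prescribed countable set. The law of the data moves by at most $(n+m)d\varepsilon$ in total variation, and we may let $\varepsilon\to0$.

**Remark 2.** Observing the unprojected spikes does not help. Choose $j$ with $|\alpha_j|=a$ and give the denoised spike the form $\theta e_j/\alpha_j$, where $e_j$ is the $j$th coordinate vector. The proof shows that the $j$th observed coordinate has the same law under $F_0$ and $F_1$. The other coordinates are independent noise.

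## 5. Spike trains without overlapping spikes

Let $\mathcal F_k(\Delta,w)$ be the set of members of $\mathcal F(\Delta,w,0)$ with at most $k$ neurons. These finite mixtures are always identifiable, but $\Delta_*$ still governs the cost of counting.

**Theorem 4.** *(i) If $\Delta>\Delta_*$, then $N(\mathcal F_k(\Delta,w))\le Ck^{4r}w^{-2}$ for all $k\geq1$ and $0<w\le1$, where $r$ is given by (6) with $\kappa=0$.*

*(ii) If $\Delta<\Delta_*$, then $N(\mathcal F_k(\Delta,w))\ge e^{ck}w^{-2}$ for all sufficiently large $k$ and all $0<w\le5^{-k}$.*

The examples in Theorems 3 and 4 have very unequal firing proportions. Parts (ii) to (iv) of the next theorem use a different construction, in which one extra neuron is inserted gradually into a long, evenly spaced sequence.

**Theorem 5.** *Let $q=\#\{j:|\alpha_j|=a\}$ and $N=N(\mathcal F(\Delta,w,0))$. As $w\to0$:*

*(i) $N\ge cw^{-2}$ for every $\Delta$;*

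*(ii) $N\ge cw^{-2q}$ if $\Delta<\sqrt{12}\,\sigma a$;*

*(iii) $N\ge cw^{-4q}$ if $\Delta<\sqrt6\,\sigma a$;*

*(iv) $N$ grows faster than every power of $1/w$ if $\Delta<2\sigma a$.*

*In (ii) to (iv), the examples have firing proportions that are equal up to a factor $1+O(w)$.*

If $\alpha$ is as in Table 1 and $\kappa$ is small, then (6) gives $r=0$, $q$ and $2q$ in the first three rows. The table therefore follows from Theorems 2, 3 and 5.

## 6. Concluding remarks

The eigenvalue method of Li and Loh, slightly modified, works for arbitrary finite-variance noise at every separation above $\Delta_*$, and no method does so below $\Delta_*$ when overlaps are allowed. If the noise is dependent within a window but independent between windows, one may apply the results with $d=1$ to the projected noise. The threshold is then about $2.31$ times its standard deviation.

Li and Loh discuss whether a larger ratio $m/n$ would improve detection. All our lower bounds hold when $K$ is known, and all our upper bounds hold with $m=n$. Hence additional silent data cannot move the threshold or change the exponents in Table 1.

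Several cases remain open. We have not treated $\Delta=\Delta_*$, and our exponents do not match in general outside Table 1. Without overlaps, we do not know whether a sample size polynomial in $1/w$ suffices for $2\sigma a\le\Delta\le\Delta_*$. Finally, as in the theory of Li and Loh, $\alpha$ is fixed and $g$ is not tied to the spike shapes. Theorem 3 uses this freedom in $g$, while Theorems 4 and 5 do not.

## Appendix

We use two published inequalities. The first is due to Montgomery and Vaughan (1974). If the real numbers $\mu_j$ are at least $\Delta$ apart, then

$$
\int_0^T\Big|\sum_jz_je^{\mathbf i\mu_jt}\Big|^2dt\ge\Big(T-\frac{2\pi}\Delta\Big)\sum_j|z_j|^2 . \tag{8}
$$

The second is Theorem 2.3 of Erdélyi (2016), rescaled to $[-T,T]$. If $f(t)=\sum_jz_je^{\mathbf i\mu_jt}$ has at most $2k$ terms, with arbitrary real $\mu_j$, then

$$
\sup_{|t|\le T}|f(t)|^2\le\frac{\pi^2k^2}{2T}\int_{-T}^T|f(t)|^2dt . \tag{9}
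$$

We also use the standard two-point bound. Suppose that two members of $\mathcal F$ with different $\nu$ give $X_1$ the densities $p_0,p_1$ under the same $K$. Put $H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2\le\int(p_0-p_1)^2/p_1$. Then

$$
R_{n,m}(\mathcal F)\ge(1-\sqrt n\,H)/2\quad\forall\,m,\qquad\text{so that}\qquad N(\mathcal F)\ge1/(4H^2). \tag{10}
$$

**Proof of Theorem 1.** Define the even functions

$$
\begin{aligned}
h_1(y)&=y^2-\pi^2/4+\pi\cos y,\\
h_2(y)&=y^2-\pi^2/2+(\pi^2/2)\cos y+2y\sin y,\\
h_3(y)&=y^2-3\pi^2/4+\pi y\sin y+(5\pi/2-2y^2/\pi)\cos y .
\end{aligned}
$$

Since $E[t\eta\sin t\eta]=-tu'(t)$ and $E[t^2\eta^2\cos t\eta]=-t^2u''(t)$, the three inequalities say that $Eh_j(t\eta)\ge0$. We show that $h_j\ge0$. Let $I_j=\{y:|y|<(j+1)\pi/2\}$.

First, $h_j>0$ outside $I_j$. There we have $h_1\ge3\pi^2/4-\pi>0$ and $h_2\ge y^2-\pi^2-2|y|>0$. For $h_3$, put $z=y^2/\pi^2\ge4$. The square of its trigonometric part is at most

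$$
\pi^4\big[z+4\pi^{-2}(z-5/4)^2\big]<\pi^4(z-3/4)^2=(y^2-3\pi^2/4)^2,
$$

because $4\pi^{-2}<1/2$ and $z<(z-3/4)^2/2$.

Next, we have

$$
\begin{aligned}
h_1'&=2y-\pi\sin y,\\
h_2'&=2y+(2-\pi^2/2)\sin y+2y\cos y,\\
h_3'&=2y+(2y^2/\pi-3\pi/2)\sin y+(\pi-4/\pi)y\cos y .
\end{aligned}
$$

Substitution shows that $h_j=h_j'=0$ at $j+1$ points of $I_j$. These are $\pm\pi/2$ for $j=1$, the points $0,\pm\pi$ for $j=2$, and $\pm\pi/2,\pm3\pi/2$ for $j=3$.

We claim that $h_j'''$ has at most $2j-1$ zeros in $I_j$, counted with multiplicity. This is clear for $h_1'''=\pi\sin y$. For $j=2$,

$$
h_2'''=-(6-\pi^2/2)\sin y-2y\cos y .
$$

This odd function has a simple zero at 0 and is positive on $[\pi,3\pi/2)$. On $(0,\pi)$, its quotient by $-2y\sin y$ is $\cot y+(6-\pi^2/2)/(2y)$, which has a negative derivative. So there are at most three zeros in $I_2$. For $j=3$,

$$
\pi h_3'''=(12-\pi^2/2-2y^2)\sin y+(12-\pi^2)y\cos y .
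$$

This odd function has a simple zero at 0 and does not vanish at $\pi$. Its quotient by $y\sin y$ is

$$
(12-\pi^2)\cot y+(12-\pi^2/2)/y-2y,
$$

which has a negative derivative on $(0,\pi)$ and on $(\pi,2\pi)$. So there are at most five zeros in $I_3$.

By Rolle's theorem, $h_j$ has at most $2j+2$ zeros in $I_j$. The listed zeros are therefore the only ones, and each has multiplicity exactly two. Hence $h_j$ does not change sign, and $h_j\ge0$.

For the equality statement, $u(t)=\cos^j(\sigma t/\sqrt j)$ has a zero of order $j$ at the stated point. $\square$

**Proof of Corollary 1.** Fix $j$ with $\alpha_j\ne0$, and let $r_j=\lfloor(2\sigma\alpha_jT/\pi)^2\rfloor\le2$. Then $\sigma^2\alpha_j^2T^2<(r_j+1)\pi^2/4$. By the $(r_j+1)$th inequality of Theorem 1, there is $c_0>0$, independent of $K$, such that

$$
\max_{0\le i\le r_j}|u^{(i)}(t)|\ge2c_0\qquad\forall\,|t|\le|\alpha_j|T .
$$

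The functions $u$ and $u'$ have Lipschitz constants $\sigma$ and $\sigma^2$. Divide this range of $t$ into a bounded number of intervals, on each of which both vary by at most $c_0$. On such an interval, if some $|u^{(i)}|$ with $i<r_j$ reaches $2c_0$, then it is at least $c_0$ throughout. Otherwise $|u^{(r_j)}|\ge2c_0$ throughout. In either case, $|u^{(i)}|\ge c_0$ on the whole interval for some $i\le r_j$.

Let $0<\varepsilon\le c_0$. The part of the interval where $|u|<\varepsilon$ is empty if $i=0$, and has measure at most $2\varepsilon/c_0$ if $i=1$. If $i=2$, its measure is at most $4\sqrt{\varepsilon/c_0}$. Indeed, a set of measure greater than $2\ell$ contains three points with gaps at least $\ell$. The second divided difference of $u$ at those points has modulus at least $c_0/2$ and at most $2\varepsilon/\ell^2$.

Consequently, for a suitable $c_j>0$,

$$
\operatorname{Leb}\{|t|\le T:|u(\alpha_jt)|<c_js^{r_j}\}\le s/d\qquad\forall\,0<s\le1 .
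$$

The corollary follows from $|\varphi_Y(t)|\ge\prod_j|u(\alpha_jt)|$. $\square$

**Proof of Lemma 1.** Let $(b_j)$ be the Binomial$(3,1/2)$ probabilities. They have variance $3/4$, and $b(t)=\sum_jb_je^{\mathbf ijt}$ has a triple zero at $\pi$. Take a smooth even function $\chi$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Define $(\epsilon_j)_{j\in\mathbb Z}$ by

$$
\sum_j\epsilon_je^{\mathbf ijt}=b(t)\,\chi\big((t-\pi)/\beta\big),\qquad 0\le t\le2\pi .
$$

The $\epsilon_j$ are real, symmetric about $3/2$ and rapidly decreasing. As $\beta\to0$, the right side has $L^1$ norm $O(\beta^4)$ and its fourth derivative has $L^1$ norm $O(1)$. Hence $|\epsilon_j|\le C\min(\beta^4,j^{-4})$, and

$$
\sum_j(1+j^2)|\epsilon_j|=O(\beta). \tag{11}
$$

The Fourier series of $(b_j-\epsilon_j)$ vanishes on $E_\beta$, but the sequence may have negative terms. To correct this, fix an even Schwartz probability density $J$ with $J(0)>0$ and $\varphi_J$ supported in $[-1,1]$. Put

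$$
m_j=\sum_l|\epsilon_l|\,J(j-l)/J(0)\ \ge\ |\epsilon_j| .
$$

The sequence $(m_j)$ is rapidly decreasing, is symmetric about $3/2$ and also satisfies (11). By Poisson summation, $\sum_jJ(j)e^{\mathbf ijt}$ vanishes on $E_\beta$, and therefore so does $\sum_jm_je^{\mathbf ijt}$.

Let $\xi$ have probabilities proportional to $b_j-\epsilon_j+m_j\ge0$. Then $\varphi_\xi=0$ on $E_\beta$, and $\operatorname{Var}\xi=3/4+O(\beta)<v$ for small $\beta$. Let $p$ be the density of

$$
\xi-3/2+s(Z_1+Z_2),
$$

where $Z_1$ has density $J$, $Z_2$ has the Student $t_5$ distribution, the three variables are independent, and $s>0$ makes the variance equal to $v$. The term $Z_1$ gives $\varphi_p$ compact support, so $p$ is smooth. The term $Z_2$ gives the lower bound on $p$. All three variables have finite fourth moments. $\square$

**Proof of Theorem 2.** Let $M$ be the operator on $L^2[0,T]$ with kernel $\varphi_F(s-t)$. Then

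$$
\langle Mf,f\rangle=\int\Big|\int_0^Te^{-\mathbf itx}f(t)\,dt\Big|^2F(dx).
$$

The discrete part of $F$ contributes a positive semidefinite operator of rank $\nu$. Its nonzero eigenvalues are those of the Gram matrix of the functions $\sqrt{\pi_j}\,e^{\mathbf i\mu_jt}$, so by (8) they are at least $w(T-2\pi/\Delta)$. By Plancherel's identity, the continuous part contributes a positive semidefinite operator of norm at most $2\pi\kappa w$. The ordered eigenvalues of $M$ therefore satisfy

$$
\lambda_\nu(M)\ge w(T-2\pi/\Delta),\qquad\lambda_{\nu+1}(M)\le2\pi\kappa w . \tag{12}
$$

The threshold $\gamma$ is the midpoint of these two bounds. Young's inequality gives

$$
\|\hat M-M\|\le D:=\int_{-T}^T|\hat\psi-\varphi_F|\,dt .
$$

By Weyl's inequality, $\hat\nu=\nu$ whenever

$$
D<\tfrac12w\,(T-2\pi/\Delta-2\pi\kappa). \tag{13}
$$

Put $e(t)=|\hat\varphi_X-\varphi_X|+|\hat\varphi_Y-\varphi_Y|$. Then $Ee(t)\le2n_0^{-1/2}$ and $|\hat\varphi_X-\varphi_F\hat\varphi_Y|\le e$. If $e<|\varphi_Y|/2$, the ratio $\hat\varphi_X/\hat\varphi_Y$ is within $2e/|\varphi_Y|$ of $\varphi_F$. Projection onto the unit disc does not increase this distance. Since $|\hat\psi-\varphi_F|\le2$ always, we obtain

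$$
|\hat\psi-\varphi_F|\le\min\{2,\,4e/|\varphi_Y|\}
$$

wherever $\varphi_Y\ne0$, which by Corollary 1 is almost everywhere on $[-T,T]$. The same corollary bounds the increasing rearrangement of $|\varphi_Y|$ from below, and gives

$$
ED\le\int_0^{2T}\min\Big\{2,\frac{Cn_0^{-1/2}}{\min(s,1)^r}\Big\}\,ds .
$$

This integral has the order stated in the theorem. Markov's inequality and (13) give the probability bound.

Almost surely, both empirical characteristic functions converge at every $t$. Dominated convergence then gives $D\to0$, which proves strong consistency. $\square$

The next lemma describes the Chebyshev window. The positivity of its coefficients is known [cf. Rivin (2005)]. We include a proof because a quantitative form is needed.

**Lemma 2.** *Fix $\beta\in(0,\pi/4)$, and let $x_0=1/\cos(\beta/4)$. Let $\mathcal T_{2k}$ be the Chebyshev polynomial of degree $2k$, and write*

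$$
Q_k(t)=\mathcal T_{2k}\big(x_0\sin(t/2)\big)=\sum_{j=-k}^k(-1)^j\omega_je^{\mathbf ijt}.
$$

*Then $\min_j\omega_j\ge cx_0^{2k}$ and $\sum_j\omega_j\le(2x_0)^{2k}$. Moreover, $|Q_k^{(i)}(t)|\le Ck^8$ for $0\le i\le4$ and $t\notin E_{\beta/2}$.*

**Proof.** Replacing $t$ by $t+\pi$ gives $\sum_j\omega_je^{\mathbf ijt}=\mathcal T_{2k}(x_0\cos(t/2))$. With $y_0=(x_0^2-1)^{1/2}$, the matrix

$$
P=\begin{pmatrix}e^{\mathbf it/2}&0\\0&e^{-\mathbf it/2}\end{pmatrix}\begin{pmatrix}x_0&y_0\\y_0&x_0\end{pmatrix}
$$

has determinant 1 and trace $2x_0\cos(t/2)$. Hence $\operatorname{tr}P^{2k}=2\sum_j\omega_je^{\mathbf ijt}$.

Expanding the trace shows that $2\omega_j$ is a sum over the sequences of $2k$ signs with total $2j$. A sequence with $\ell$ cyclic sign changes contributes $x_0^{2k-\ell}y_0^\ell$. For every $|j|\le k$ there is such a sequence with $\ell\le2$, so $\omega_j\ge y_0^2x_0^{2k-2}/2$. Also, $\sum_j\omega_j=\mathcal T_{2k}(x_0)\le(2x_0)^{2k}$.

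Outside $E_{\beta/2}$ we have $|x_0\sin(t/2)|\le1$. The last assertion follows from the chain rule and Markov's polynomial inequality $|\mathcal T_{2k}^{(i)}|\le(2k)^{2i}$ on $[-1,1]$. $\square$

**Proof of Theorem 3.** Rescale so that $\Delta=2$. Then $\sigma^2a^2>3/4$. Take $p$ and $\beta$ from Lemma 1 with $v=\sigma^2a^2$, and let $K$ be the law for which $a\eta$ has density $p$. By symmetry, one of the noise terms in (1) has density $p$. It therefore suffices to arrange that $p*F_0=p*F_1$.

Let $\rho=\sum_{|j|\le k}(-1)^j\omega_j\delta_j$, so that $\varphi_\rho=Q_k$. Its positive part $\rho_+$ is supported on even integers and its negative part $\rho_-$ on odd integers. One has $k$ atoms and the other has $k+1$.

The support of $\varphi_p$ is compact and disjoint from $E_{\beta/2}$. Choose a real, even, smooth, compactly supported function $V$ equal to 1 on the former set and to 0 on the latter. Define a real function $f$ by $\varphi_f=VQ_k$. Lemma 2 and four integrations by parts give

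$$
|f(x)|\le Ck^8(1+|x|)^{-4}. \tag{14}
$$

Since $\varphi_p(1-V)=0$, we have $p*\rho=p*f$. In particular, $\rho(\mathbb R)=\int f$.

Put $\tau=w/\min_j\omega_j\le Cwx_0^{-2k}$ and $x_*=k+2$. Define

$$
F_0=\tau(\rho_++f_-\,dx)+\pi_*\delta_{x_*},\qquad F_1=\tau(\rho_-+f_+\,dx)+\pi_*\delta_{x_*}.
$$

The two measures in parentheses have equal mass, so a single value of $\pi_*$ gives both $F_0$ and $F_1$ total mass 1. By Lemma 2 and (14), $1-\pi_*\le C4^kw$. Hence $\pi_*\ge1/2$ when $w\le5^{-k}$ and $k$ is large.

In each $F_i$, the atoms have weight at least $w$ and are at least 2 apart. By (14), the supremum and the integral of the overlap density are at most $Ck^8x_0^{-2k}w$. For a suitable $c>0$ and large $k$, this is at most $e^{-ck}w$, also after the rescaling is undone. Finally,

$$
p*(F_0-F_1)=\tau\,(p*\rho-p*f)=0 .
$$

To obtain (7), fix $k\ge k_0$ with $e^{-ck}\le\kappa$. $\square$

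**Proof of Theorem 4.** (i) Choose $T$ as in Section 3, and let $\|\cdot\|$ denote the norm of $L^2[-T,T]$. Suppose that $F,F'\in\mathcal F_k(\Delta,w)$ have different numbers of atoms, and put $f=\varphi_F-\varphi_{F'}$. By (12) and Weyl's inequality, their operators differ in norm by at least $w(T-2\pi/\Delta)$. Young's and the Cauchy–Schwarz inequalities then give $\|f\|\ge cw$.

By (9), a set of measure at most $s=\min\{1,T/(\pi k)^2\}$ carries at most half of $\|f\|^2$. Corollary 1 yields

$$
\|\varphi_Y(\varphi_F-\varphi_{F'})\|\ge cwk^{-2r}. \tag{15}
$$

Take $m=n$. Choose $\hat F$, from a countable dense subset of the class, to minimize $\|\hat\varphi_X-\varphi_{\hat F}\hat\varphi_Y\|$ to within $n^{-1/2}$. If $F$ is the true law, the triangle inequality gives

$$
\|\varphi_Y(\varphi_F-\varphi_{\hat F})\|\le2\|\hat\varphi_X-\varphi_X\|+2\|\hat\varphi_Y-\varphi_Y\|+n^{-1/2}.
$$

The right side has expectation at most $Cn^{-1/2}$. By (15), $\hat F$ has the wrong number of atoms with probability at most $Ck^{2r}/(w\sqrt n)$.

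(ii) With the notation of the proof of Theorem 3, let

$$
A_\pm=\tau\rho_\pm+\big(1-\tau\rho_\pm(\mathbb R)\big)\delta_{x_*}.
$$

These belong to $\mathcal F_{k+2}(\Delta,w)$ and have different numbers of atoms. Since $|\rho(\mathbb R)|=|\mathcal T_{2k}(0)|=1$,

$$
|p*(A_+-A_-)(x)|\le\tau\big(|p*\rho(x)|+p(x-x_*)\big).
$$

The transform of $p*\rho$ is $\varphi_pQ_k$. It has fixed compact support, and its derivatives up to order four are $O(k^8)$. Hence $p*\rho$ also satisfies (14). Moreover,

$$
p*A_-(x)\ge\tfrac12p(x-x_*)\ge ck^{-6}(1+|x|)^{-6}.
$$

It follows that

$$
\int\frac{\big(p*(A_+-A_-)\big)^2}{p*A_-}\le C\tau^2k^{22}\le Cw^2k^{22}x_0^{-4k}.
$$

Adding the remaining noise terms cannot increase the Hellinger distance. Apply (10) and replace $k$ by $k-2$. $\square$

**Lemma 3.** *Let $p$ be a Schwartz probability density such that $\varphi_p$ has a zero of order at least $R\ge1$ at every nonzero multiple of $2\pi$. For every large integer $L$, there are discrete probability measures $A_0,A_1$ with $3L+1$ and $3L+2$ atoms, with weights $(1+O(1/L))/(3L)$ and separation at least $1-C/L$, such that*

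$$
\int\big(\sqrt{p*A_0}-\sqrt{p*A_1}\big)^2\le CL^{-2R}.
$$

**Proof.** Fix a smooth nondecreasing function $S$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $\Psi$ be the inverse of $y\mapsto y+S(y/L)$, and put

$$
B_0=\sum_{j\in\mathbb Z}\delta_j,\qquad B_1=\sum_{j\in\mathbb Z}\Psi'(j)\,\delta_{\Psi(j)} .
$$

These measures agree outside $(0,L)$, and $\Psi'=1+O(1/L)$. Poisson summation gives $p*B_0=1$. We claim that

$$
\sup_x|p*B_1(x)-1|\le CL^{-R}. \tag{16}
$$

Apply Poisson summation to $G(z)=p(x-\Psi(z))\Psi'(z)$. This gives $p*B_1(x)=1+\sum_{l\ne0}U_l$, where

$$
U_l=\int G(z)e^{2\pi\mathbf ilz}dz=\int p(x-y)\,e^{2\pi\mathbf ily}\,e^{2\pi\mathbf ilS(y/L)}\,dy .
$$

Each derivative of $G$ has $L^1$ norm bounded uniformly in $x$ and $L$. Hence $|U_l|\le C|l|^{-2R-1}$, and the terms with $|l|>\sqrt L$ contribute $O(L^{-R})$.

For the other terms, expand $e^{2\pi\mathbf ilS(y/L)}$ about $y=x$ to degree $2R$. Its $i$th derivative is $O((|l|/L)^i)$. The terms of degree less than $R$ integrate to zero by the assumption on $\varphi_p$. Thus

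$$
|U_l|\le C\sum_{i=R}^{2R}\Big(\frac{|l|}L\Big)^i|\varphi_p^{(i)}(2\pi l)|+C\Big(\frac{|l|}L\Big)^{2R+1}.
$$

Since $\varphi_p$ is a Schwartz function, the sum over $0<|l|\le\sqrt L$ is also $O(L^{-R})$. This proves (16).

Restrict $B_i$ to $[-L,2L]$. Let $A_i$ be the normalized restriction and $P_i$ the convolution of $p$ with the unnormalized restriction. The assertions on atoms, weights and separation follow from the definition of $\Psi$.

On $I=[-L/2,3L/2]$, (16) and the rapid decay of $p$ give $P_i=1+O(L^{-R})$. The measure $B_1-B_0$ is supported in $[0,L]$ and has total variation $O(L)$, so $\int_{I^c}|P_1-P_0|$ decays faster than every power of $L$. Therefore

$$
\int\big(\sqrt{P_1}-\sqrt{P_0}\big)^2\le\int_I\frac{(P_1-P_0)^2}{P_0}+\int_{I^c}|P_1-P_0|\le CL^{1-2R}.
$$

Normalizing $\sqrt{P_0}$ and $\sqrt{P_1}$ in $L^2$ multiplies their distance by at most $2/\|\sqrt{P_0}\|_2=2(3L+1)^{-1/2}$. This proves the lemma. $\square$

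**Proof of Theorem 5.** For (i), take Gaussian noise and compare $\delta_0$ with $(1-w)\delta_0+w\delta_\Delta$. The chi-squared divergence is $w^2(e^{\Delta^2/\sigma^2}-1)$, and (10) applies.

For (ii), (iii) and (iv), rescale so that $\Delta<1$ and $\sigma^2a^2$ exceeds $1/12$, $1/6$ and $1/4$, respectively. Let $a\eta$ be the sum of a symmetric variable $Z$, specified below, and an independent centered Gaussian variable that brings the variance up to $\sigma^2a^2$.

In (ii), let $Z$ be uniform on $[-1/2,1/2]$. In (iii), let it be the sum of two independent such variables. Then $Y$ has a Schwartz density. Because $q$ coordinates of $\alpha$ have modulus $a$, this density satisfies the assumption of Lemma 3 with $R=q$ and $R=2q$, respectively.

In (iv), we use a smooth version of Bohman's density. Let $Z$ have density proportional to $|\int\psi(t)e^{\mathbf itx}dt|^2$, where $\psi$ is smooth, real, even and compactly supported in $(-\pi,\pi)$. Its variance is $\int\psi'^2/\int\psi^2$. This can be made arbitrarily close to $1/4$ by approximating $\cos(t/2)$ in $H_0^1(-\pi,\pi)$. The function $\varphi_Z$ has compact support in $(-2\pi,2\pi)$, so the density of $Y$ satisfies the assumption of Lemma 3 for every $R$.

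In each case, apply Lemma 3 with $L=\lfloor1/(4w)\rfloor$. For small $w$, both measures belong to $\mathcal F(\Delta,w,0)$. By (10), $N\ge cw^{-2R}$, with $c$ depending on $R$. $\square$
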